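# Cluster Sets of Selections with Applications to Optimal Tie-Breaking

Claude

*Autonomous unpublished manuscript*

A selection chooses one point from each non-empty closed subset of a compact metric space. Applied to a Hausdorff convergent sequence of sets, it may produce a divergent sequence of points. We ask how small the set of cluster points can be kept, in the worst case, by a selection fixed in advance. For a locally connected continuum, we show that the cluster sets of an *arbitrary* selection sweep out the space. Consequently, at most $k$ cluster points can be guaranteed if and only if some maximal chain of non-empty closed sets has at most $k$ boundary points in each member. In that case it suffices to minimize one fixed lower semicontinuous function.

We then find the optimal value in two further settings. For the discrete version of the problem on a finite graph, it is the pathwidth plus one. For closed subsets of a convex body of dimension at least two, the infimum of the worst-case area of the cluster set is the min-max width of the body. On such a body, any countably many selections fail simultaneously on one convergent sequence of sets.

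## 1. INTRODUCTION

Let $(X,d)$ be a compact metric space, and give the family $\mathscr K(X)$ of its non-empty closed subsets the Hausdorff metric $D$. Following Schochetman and Smith [17], we call a sequence $\{A_n\}$ in $\mathscr K(X)$ an *algorithm*, and regard $A_n$ as the set of solutions tied at the $n$th stage of an approximation. Ties are broken by a *selection*, that is, any mapping $s:\mathscr K(X)\to X$ with $s(K)\in K$.

Suppose $A_n\to K$. It is shown in [17] that points of $A_n$ nearest to a reference point converge, provided the reference point has a unique nearest point in $K$. The same holds for minimizers of a continuous function having a unique minimizer on $K$. These hypotheses involve the unknown limit. The difficulty disappears for convex sets in Hilbert space and for the discrete strategy spaces treated in [17], but in general it remains. What is the best that a selection can do if it must be chosen before the limit is known?

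Convergence for every convergent algorithm means continuity of $s$, and here the answer is classical. A compact space has a continuous selection only if it is orderable [14], and the only non-degenerate metric continuum having one is the arc [11]. Moreover, a continuous selection on a connected space takes the first point in a linear order [12]. See [7] for a recent account. These results show that a selection on a circle or a cube must fail, but they do not say by how much.

We measure the failure by the *cluster set*

$$C_s(K)=\{x\in X: s(A_n)\to x\text{ for some algorithm }A_n\to K\}.$$

If $s$ minimizes a continuous function, then $C_s(K)$ lies in a level set of that function. A general selection may consult the whole shape of a set, and need not be consistent with any order, or even measurable. One might hope to use this freedom to obtain much smaller cluster sets. We prove that nothing is gained in the following three settings.

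1. On a locally connected continuum, some selection has $|C_s(K)|\le k$ for all $K$ if and only if some maximal chain in $\mathscr K(X)$ consists of sets with at most $k$ boundary points. The bound is then achieved by minimizing a lower semicontinuous function (Theorem 3.5).
2. On a finite graph, allow a set of vertices to be enlarged by any of its neighbors. The least worst-case number of different answers is the pathwidth plus one, and it is achieved by a fixed priority order. For connected sets it is the treewidth plus one (Theorem 4.1).
3. On a convex body in $\mathbb R^m$, $m\ge2$, the infimum over $s$ of the worst-case $(m-1)$-dimensional measure of $C_s(K)$ equals the min-max width of the body. It is approached by minimizing lower semicontinuous functions (Theorem 4.3).

All three rest on the fact that the cluster sets of any selection sweep out the space (Theorems 3.2 and 3.3). The lower bounds in 1 and 3 also hold for rules which use memory to force convergence, with $C_s(K)$ replaced by the closure of the set of possible limits. We know of no earlier form of 1 for $k\ge2$, or of 2 or 3.

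The proof converts a failure to sweep into a system of $0$-chains by Möbius inversion, and then applies the Hopf trace formula. Several ingredients are borrowed. The obstruction to sweeping is modeled on the blockages and havens of graph searching [2, 18], and it is inverted as one inverts a belief function [19]. Making a sweep monotone is due to Bienstock and Seymour [3] in the form used here, and to Chambers and Liokumovich [6] for hypersurfaces. Related counting results, for colorings of a cube rather than choices from its subsets, come from Sperner's lemma; see [20].

Section 2 collects the preliminary facts. Section 3 contains the sweeping theorems and the characterization in 1. In Section 4 we treat optimization on graphs, non-convex optimization, systems of inequalities, and infinite horizon optimization.

## 2. TOPOLOGICAL PRELIMINARIES

Unless stated otherwise, boundaries $\partial E$ and interiors are relative to $X$. The space $\mathscr K(X)$ is compact. A *Peano continuum* is a compact, connected, locally connected metric space, which we assume has more than one point. In such a space the components of an open set are open and arcwise connected [16, Chap. 8]. Hence any compact subset of such a component lies in a continuum contained in that component.

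A *shortlist* is an upper semicontinuous mapping $\Phi:\mathscr K(X)\to\mathscr K(X)$ with $\Phi(K)\subseteq K$ for all $K$. Upper semicontinuity means that $\{K:\Phi(K)\subseteq O\}$ is open for each open $O$. Equivalently, the graph $\{(K,x):x\in\Phi(K)\}$ is closed.

**LEMMA 2.1.** *For every selection $s$, the mapping $C_s$ is a shortlist. For each $K$, there is a single algorithm $A_n\to K$ for which the set of cluster points of $\{s(A_n)\}$ is all of $C_s(K)$.*

*Proof.* The graph of $C_s$ is the closure of the graph of $s$, and lies in the closed set $\{(K,x):x\in K\}$. Let $\{x_n\}$ run through a countable dense subset of $C_s(K)$, taking each value infinitely often. Choose $A_n$ with $D(A_n,K)<1/n$ and $d(s(A_n),x_n)<1/n$. ∎

Let $f:X\to\mathbb R$ be bounded and lower semicontinuous. Extending the terminology of [17], we call $s$ an *$f$-selection* if $s(K)$ always minimizes $f$ on $K$. Put $f^*(x)=\inf_{\delta>0}\sup_{d(x,y)<\delta}f(y)$. The *fronts* of $f$ are the closed sets

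$$\Gamma_t=\{x:f(x)\le t\le f^*(x)\},\qquad t\in\mathbb R.$$

For continuous $f$, these are the level sets.

**LEMMA 2.2.** *If $s$ is an $f$-selection, then $C_s(K)\subseteq\Gamma_t$, where $t=\inf_K f^*$.*

*Proof.* Suppose $A_n\to K$ and $s(A_n)\to x$. Then $x\in K$, so $f^*(x)\ge t$. Given $y\in K$, choose $y_n\in A_n$ with $y_n\to y$. Then

$$f(x)\le\liminf f(s(A_n))\le\limsup f(y_n)\le f^*(y).\qquad ∎$$

An *adaptive rule* $r$ assigns to each finite history $h=(A_1,\dots,A_n)$ a point $r(h)\in A_n$. It is *convergent* if its outputs converge along every convergent algorithm. In this case, let $L_r(K)$ be the closure of the set of limits obtained from algorithms converging to $K$. The next proof uses the locking sequence device of [4].

**LEMMA 2.3.** *If $r$ is a convergent adaptive rule, there is a shortlist $\Phi$ with $\Phi(K)\subseteq L_r(K)$ for all $K$.*

*Proof.* An *$\varepsilon$-lock* is a pair $(h,\mathscr U)$, with $\mathscr U$ open in $\mathscr K(X)$, such that $d(r(h'),r(h))\le\varepsilon$ whenever $h'$ extends $h$ by members of $\mathscr U$.

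Given a history $h$, an open set $\mathscr U\ni K$ and $\varepsilon>0$, there is an $\varepsilon$-lock $(h',\mathscr U')$ such that $K\in\mathscr U'\subseteq\mathscr U$ and $h'$ extends $h$ by members of $\mathscr U$. Otherwise we could extend $h$ repeatedly, by sets ever closer to $K$, and move the output by more than $\varepsilon$ each time. This would contradict convergence.

Let $\Psi(K)$ consist of those $x$ such that, for each $\varepsilon>0$, some $\varepsilon$-lock $(h,\mathscr U)$ has $K\in\mathscr U$ and $d(r(h),x)\le\varepsilon$. This set is closed. Continuing $h$ by $K,K,\dots$ shows that $\Psi(K)\subseteq L_r(K)\subseteq K$.

Let $(h,\mathscr U)$ be an $\varepsilon$-lock and let $K'\in\mathscr U$. Starting from this lock, apply the preceding observation repeatedly at $K'$ to obtain $2^{-j}$-locks $(h_j,\mathscr U_j)$. The points $r(h_j)$ converge to a point of $\Psi(K')$ within $\varepsilon$ of $r(h)$. Thus $\Psi$ has non-empty values and is lower semicontinuous.

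By Michael's theorem [13], a lower semicontinuous mapping from a paracompact space to the non-empty closed subsets of a complete metric space contains an upper semicontinuous mapping with non-empty compact values. This gives $\Phi$. ∎

*Remark.* Convergent adaptive rules always exist, by a standard resetting argument. Fix $p_0\in X$, and store pairs $(R_j,p_j)$ with $p_j\in R_j$. On receiving $A_n$, let $j$ be the least index in $\{1,\dots,n-1\}$ with $D(A_n,R_j)>2^{-j}$, or let $j=n$ if there is none. Output a point $x_n\in A_n$ nearest to $p_{j-1}$, and set $(R_i,p_i)=(A_n,x_n)$ for $j\le i\le n$. We always have $d(p_i,p_{i+1})\le2^{-i}$ for $i\ge1$. Along a convergent algorithm each pair changes finitely often, so $\{x_n\}$ is Cauchy.

A real function $b$ on a family of sets is *submodular* if $b(E\cup F)+b(E\cap F)\le b(E)+b(F)$. The following is the argument of [3].

**LEMMA 2.4.** *Let $\mathscr L$ be a finite family of subsets of a set $Y$, closed under unions and intersections, and let $b$ be submodular on $\mathscr L$. Suppose $\varnothing=E_0,E_1,\dots,E_n=Y$ belong to $\mathscr L$ and satisfy $b(E_i)\le w$. Then there are sets $\varnothing=F_0\subseteq F_1\subseteq\dots\subseteq F_n=Y$ in $\mathscr L$ with*

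$$b(F_i)\le w,\qquad F_i\setminus F_{i-1}\subseteq E_i\setminus E_{i-1}.$$

*Proof.* Consider all sequences in $\mathscr L$ from $\varnothing$ to $Y$, nested or not, which satisfy the displayed conditions. Among those minimizing $\sum b(F_i)$, take one that is minimal under termwise inclusion.

Let $1<i<n$. Replacing $F_i$ by $F_{i-1}\cup F_i$ preserves the conditions on differences, so $b(F_{i-1}\cup F_i)\ge b(F_i)$. Submodularity gives $b(F_{i-1}\cap F_i)\le b(F_{i-1})$. Replacing $F_{i-1}$ by $F_{i-1}\cap F_i$ also preserves the conditions on differences. Minimality therefore gives $F_{i-1}\subseteq F_i$. ∎

## 3. SELECTION CLUSTER RESULTS

We begin with a finite graph $G$ with vertex set $V\ne\varnothing$. A *selection on $G$* chooses a vertex $s(A)$ from each non-empty $A\subseteq V$. Write $N(A)$ for $A$ together with all its neighbors.

For $S\subseteq V$, let $\mathscr B_S$ be the family of unions of components of $G-S$, including the empty union. For $A\subseteq V\setminus S$, let $A^S$ be the smallest member of $\mathscr B_S$ containing $A$.

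Define a simplicial complex $H_S$ whose vertices are the non-empty subsets of $V\setminus S$. Its simplices are the chains

$$B_0\subsetneq B_1\subsetneq\dots\subsetneq B_p\qquad\text{with }B_p\subseteq N(B_0).$$

If $R\subseteq S$, then $H_S$ is a subcomplex of $H_R$.

**LEMMA 3.1.** *Each component of $H_S$ is contractible and has exactly one vertex belonging to $\mathscr B_S$. The vertex $A$ lies in the component of $A^S$.*

*Proof.* Delete the vertices not in $\mathscr B_S$ one at a time, in order of increasing cardinality. When $A$ is reached, all its proper supersets in $V\setminus S$ are still present. Any remaining proper subset $T$ of $A$ lies in $\mathscr B_S$, so $N(T)\setminus S=T$ and $T$ is not joined to $A$. The link of $A$ therefore consists of all chains of sets $B$ with

$$A\subsetneq B\subseteq N(A)\setminus S.$$

This is a cone with apex $N(A)\setminus S$, so deleting $A$ is a deformation retraction. At the end, only the non-empty members of $\mathscr B_S$ remain, and no two are joined. Finally, iteration of $A\mapsto N(A)\setminus S$ gives an edge path from $A$ to $A^S$. ∎

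Fix a selection $s$ on $G$. Let $\Sigma$ consist of $\varnothing$ and the sets $\{s(B_0),\dots,s(B_p)\}$ arising from simplices of $H_\varnothing$. Then $\Sigma$ is a simplicial complex, and $s:H_\varnothing\to\Sigma$ is a simplicial map.

A *position* is a pair $(S,U)$ with $S\in\Sigma$ and $U\in\mathscr B_S$. One may think of $U$ as swept territory, guarded by searchers standing on $S$. If $R\subseteq S\in\Sigma$ and $U\in\mathscr B_R$, then $U\setminus S\in\mathscr B_S$. A *move* passes between $(R,U)$ and $(S,U\setminus S)$, in either direction.

**THEOREM 3.2.** *For every selection on a finite graph, some finite sequence of moves leads from $(\varnothing,\varnothing)$ to $(\varnothing,V)$.*

*Proof.* Put $\phi(S,U)=0$ if $(S,U)$ can be reached from $(\varnothing,\varnothing)$, and $\phi(S,U)=1$ otherwise. Moves preserve $\phi$, and $\phi(S,\varnothing)=0$. Suppose that $\phi(\varnothing,V)=1$. We use simplicial chains with rational coefficients.

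For $S\in\Sigma$, Möbius inversion gives unique integers $a_S(T)$, $T\in\mathscr B_S$, such that

$$\phi(S,U)=\sum_{T\subseteq U}a_S(T),\qquad U\in\mathscr B_S.$$

Since $a_S(\varnothing)=0$, we may define the $0$-chain

$$z_S=\sum_{T\ne\varnothing}a_S(T)[T]$$

of $H_S$. We claim that

$$z_S\text{ is homologous to }z_R\text{ in }H_R\quad\text{whenever }R\subseteq S\in\Sigma.\tag{1}$$

By Lemma 3.1, $z_S$ is homologous in $H_R$ to $\sum a_S(T)[T^R]$. For each $U\in\mathscr B_R$,

$$\sum_{T:\,T^R\subseteq U}a_S(T)=\sum_{T\subseteq U\setminus S}a_S(T)=\phi(S,U\setminus S)=\phi(R,U).$$

Uniqueness of the numbers $a_R$ gives $\sum a_S(T)[T^R]=z_R$, which proves (1).

The simplices of the barycentric subdivision of $\Sigma$ are the chains $[S_0,\dots,S_p]$ with $\varnothing\ne S_0\subsetneq\dots\subsetneq S_p\in\Sigma$. We construct a chain map $g$ from this subdivision to $H_\varnothing$ such that

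$$g[S]=z_S,\qquad g[S_0,\dots,S_p]\text{ is a chain of }H_{S_0}.\tag{2}$$

Suppose $g$ is defined below dimension $p\ge1$. The image of the boundary of $[S_0,\dots,S_p]$ is a cycle of $H_{S_0}$, because $H_{S_1}\subseteq H_{S_0}$. It bounds there, by (1) if $p=1$ and by Lemma 3.1 if $p\ge2$. Choose any filling in $H_{S_0}$.

Let $\theta$ be the subdivision operator followed by $g$. It maps chains of $\Sigma$ to chains of $H_\varnothing$. Let $s_\#$ be the chain map induced by $s$. We compute the Lefschetz number of $\theta s_\#$ in two ways.

The homology of $H_\varnothing$ vanishes in positive degrees. In degree zero it has the basis $[T]$, $\varnothing\ne T\in\mathscr B_\varnothing$. The map $\theta s_\#$ sends $[T]$ to $z_{\{s(T)\}}$, which is homologous to $z_\varnothing$ by (1). Its trace on homology is thus

$$\sum_T a_\varnothing(T)=\phi(\varnothing,V)=1.$$

The Hopf trace formula [15, §22] equates the alternating sums of traces on homology and on chains. Hence

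$$1=\sum_p(-1)^p\operatorname{tr}(\theta s_\#)_p=\sum_p(-1)^p\operatorname{tr}(s_\#\theta)_p.\tag{3}$$

Now let $S$ be a $p$-simplex of $\Sigma$. Then $\theta(S)$ is a signed sum of chains $g[S_0,\dots,S_p]$, each having $S_0=\{v\}$ for some $v\in S$. By (2), such a chain involves only sets which omit $v$. Since $s$ is a selection, its image under $s_\#$ involves only simplices which omit $v$. Therefore $S$ has coefficient zero in $s_\#\theta(S)$. Every trace on the right of (3) is zero, a contradiction. ∎

We now pass to continua. The next theorem is the source of the lower bounds for these spaces. Note that the neighborhoods $O(K)$ may be chosen separately for each $K$, with no uniformity.

**THEOREM 3.3.** *Let $\Phi$ be a shortlist on a Peano continuum $X$. For each $K$, let $O(K)$ be an open set containing $\Phi(K)$. Then there are open sets $\varnothing=E_0,E_1,\dots,E_n=X$ and sets $K_0,\dots,K_n\in\mathscr K(X)$ such that*

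$$\partial E_i\subseteq\Phi(K_i),\qquad E_{i-1}\,\triangle\,E_i\subseteq O(K_{i-1})\cup O(K_i).$$

*Proof.* Fix $K$. Only finitely many components $\Omega$ of $X\setminus\Phi(K)$ meet the compact set $X\setminus O(K)$. For each of these, $\Omega\setminus O(K)$ is compact, and so lies in a continuum $Z_\Omega\subseteq\Omega$. Let $Z(K)$ be the union of these continua. It is compact, misses $\Phi(K)$, and contains $X\setminus O(K)$.

Choose $\rho(K)>0$ so that $Z(K)$ misses the $2\rho(K)$-neighborhood of $\Phi(K)$. Let $\mathscr U(K)$ be the open set of those $K'$ for which $\Phi(K')$ lies in the open $\rho(K)$-neighborhood of $\Phi(K)$. Finitely many of the $\mathscr U(K)$ cover $\mathscr K(X)$. Choose $\delta>0$, smaller than the corresponding numbers $\rho(K)$, so that every closed $\delta$-ball of $\mathscr K(X)$ lies in a member of this finite cover.

Partition $X$ into finitely many non-empty pieces of diameter at most $\delta/2$, and let $V$ consist of one point from each piece. For $B\subseteq V$, let $Q(B)$ be the union of the corresponding pieces. Join distinct points of $V$ when their distance is at most $\delta$. On this graph choose a selection with $s(A)\in\Phi(A)$ for each non-empty $A\subseteq V$.

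The vertices of a simplex of $H_\varnothing$ lie within Hausdorff distance $\delta$ of the smallest one. Hence for each $S\in\Sigma$ there is a $K$ with $Q(S)\cap Z(K)=\varnothing$. Let $(S_i,U_i)$, $0\le i\le n$, be the positions supplied by Theorem 3.2, and choose such a $K_i$ for each $S_i$.

The sets $Q(U_i)$ and $Q(V\setminus(U_i\cup S_i))$ cover $Z(K_i)$. Their closures are disjoint, since no edge joins $U_i$ to $V\setminus(U_i\cup S_i)$. Each continuum $Z_\Omega$ belonging to $K_i$ therefore lies in one of them. For $i<n$, let $E_i$ be the union of those $\Omega$ for which $Z_\Omega\subseteq Q(U_i)$, and put $E_n=X$. Then $E_0=\varnothing$, and for all $i$,

$$\partial E_i\subseteq\Phi(K_i),\qquad E_i\cap Z(K_i)=Q(U_i)\cap Z(K_i).$$

Finally, $U_{i-1}\triangle U_i\subseteq S_{i-1}\cup S_i$. Thus $E_{i-1}$ and $E_i$ agree on $Z(K_{i-1})\cap Z(K_i)$, which contains the complement of $O(K_{i-1})\cup O(K_i)$. ∎

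A closed set *bisects* a Borel probability measure if its complement is the union of two disjoint open sets, possibly empty, each of measure at most $1/2$.

**COROLLARY 3.4.** *Let $\Phi$ be a shortlist and $\nu$ a Borel probability measure on a Peano continuum. Then some $\Phi(K)$ bisects $\nu$.*

*Proof.* Suppose not. The splittings of $X\setminus\Phi(K)$ into two disjoint open sets correspond to subsets of its countable set of components. They form a compact product space, on which the measures of the two parts are continuous. Hence there is $\eta(K)>0$ such that the larger part always has measure at least $1/2+\eta(K)$.

Choose $O(K)$ with $\nu(O(K)\setminus\Phi(K))<\eta(K)$, and apply Theorem 3.3. For each $i$, one of the sets

$$E_i\setminus O(K_i),\qquad X\setminus(E_i\cup O(K_i))$$

has measure greater than $1/2$. It is the second for $i=0$ and the first for $i=n$. So for some $i$ it is the second at $i-1$ and the first at $i$. These two sets must intersect. This gives a point of $E_i\setminus E_{i-1}$ outside $O(K_{i-1})\cup O(K_i)$, a contradiction. ∎

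**THEOREM 3.5.** *Let $X$ be a Peano continuum and $k$ a positive integer. The following are equivalent:*

(i) *Some selection has at most $k$ cluster points along every convergent algorithm.*

(ii) *Some shortlist satisfies $|\Phi(K)|\le k$ for all $K$.*

(iii) *Some maximal chain in $(\mathscr K(X),\subseteq)$ consists of sets with at most $k$ boundary points.*

(iv) *Some bounded lower semicontinuous function $f$ has at most $k$ points in each front.*

*For $f$ as in* (iv), *every $f$-selection satisfies* (i).

*Proof.* Lemma 2.1 shows that (i) implies (ii). Lemma 2.2 gives the last assertion, and so (iv) implies (i). For the other implications we need two observations.

(a) Let $\{p_j\}$ be dense in $X$. The function $\lambda(E)=-\sum_j2^{-j}d(p_j,E)$ is continuous and strictly increasing on $\mathscr K(X)$. It therefore identifies every compact chain, in order and topology, with a compact subset of $\mathbb R$.

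(b) Suppose $F_j\to F$ and $|\partial F_j|\le k$. Call $x\in F$ *exposed* if each neighborhood of $x$ meets $X\setminus F_j$ for all large $j$. A connected neighborhood of an exposed point eventually meets both $F_j$ and its complement, and hence meets $\partial F_j$. So there are at most $k$ exposed points. In particular $|\partial F|\le k$, since boundary points of $F$ are exposed.

(ii) implies (iii): Apply Theorem 3.3 with $O(K)$ the open $1/j$-neighborhood of $\Phi(K)$. For any sets $E,F$,

$$\partial(E\cup F)\cup\partial(E\cap F)\subseteq\partial E\cup\partial F,\qquad \partial(E\cup F)\cap\partial(E\cap F)\subseteq\partial E\cap\partial F.$$

Thus $b(E)=|\partial E|$ is finite and submodular on the family generated from the $E_i$ by unions and intersections. Apply Lemma 2.4 and take closures. We obtain a finite chain $\mathscr E_j$ of closed sets from $\varnothing$ to $X$, each with at most $k$ boundary points. The difference of two consecutive members is covered by $2k$ closed balls of radius $1/j$.

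Adjoin $\varnothing$ to $\mathscr K(X)$ as an isolated point. A subsequence of the $\mathscr E_j$, viewed as closed subsets of this compact space, converges in the Hausdorff metric. Its limit $\mathscr E$ is a compact chain containing $\varnothing$ and $X$. By (b), its members have at most $k$ boundary points.

Let $F\subsetneq F'$ be consecutive in $\mathscr E$. The members contained in $F$ and the members containing $F'$ form two disjoint compact parts of $\mathscr E$. For large $j$, every member of $\mathscr E_j$ is close to one of these parts, so some consecutive pair passes from the lower part to the upper part. Along a subsequence, these pairs converge to sets $E\subseteq F$ and $E'\supseteq F'$, and the centers of the covering balls converge. Hence $|F'\setminus F|\le|E'\setminus E|\le2k$.

Since $X$ has no isolated points, it follows that $\operatorname{int}F'\subseteq F$. Every closed set between $F$ and $F'$ therefore has its boundary in $\partial F'$. Extend $\mathscr E\setminus\{\varnothing\}$ to a maximal chain. By (a), every new member lies between consecutive members of $\mathscr E$. This proves (iii).

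(iii) implies (iv): Let $\mathscr E$ be the maximal chain. It is compact, since the closure of a chain is a chain. By maximality it contains $X$, its least member is a singleton, and consecutive members differ by one point. Define

$$f(x)=\min\{\lambda(E):x\in E\in\mathscr E\}.$$

The set $F_t=\{f\le t\}$ is the largest member of $\mathscr E$ with $\lambda\le t$, or is empty. Thus $f$ is bounded and lower semicontinuous, and

$$\Gamma_t=F_t\setminus\bigcup_{u<t}\operatorname{int}F_u.$$

Suppose $t$ is a limit of numbers $u_j<t$ in $\lambda(\mathscr E)$. Then $F_{u_j}\to F_t$ and every point of $\Gamma_t$ is exposed, so $|\Gamma_t|\le k$. Otherwise, $F_u$ is constant for $u<t$ near $t$, and differs from $F_t$ by at most one point. It then has the same interior as $F_t$, so $\Gamma_t=\partial F_t$. ∎

*Remarks.* (1) For $k=1$, condition (i) asks for a continuous selection. Theorem 3.5 shows that, on Peano continua, the classical link between selections and orders persists for every $k$. (2) By Lemma 2.3, the four conditions are also necessary for the existence of a convergent adaptive rule having at most $k$ possible limits for each limit set.

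**EXAMPLE 3.6.** Let $X$ be a star with $n\ge3$ legs of equal length. A nearest-point selection with the center as reference point has $n$ cluster points at the set of tips. On the other hand, growing a closed set from the center along one leg at a time gives a maximal chain with at most two boundary points in each member. Thus two cluster points suffice. This is optimal, because $X$ is not an arc.

**EXAMPLE 3.7.** Let $X$ be the round sphere $S^m$, $m\ge2$. By the spherical isoperimetric inequality [5], a closed set bisecting the uniform measure has $(m-1)$-dimensional measure at least that of the equator. By Corollary 3.4, every selection has a cluster set this large. By Lemma 2.2, the cluster sets of a nearest-point selection lie in spheres of latitude. Hence the nearest-point selections of [17] are exactly optimal here, for every reference point.

## 4. APPLICATIONS

### 4.1. *Optimization on a Graph*

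Suppose the solution set of a problem is a set $A$ of vertices, and an algorithm reports $A$ together with some spurious neighbors. The possible answers of a selection form the set

$$C_s^G(A)=\{s(B):A\subseteq B\subseteq N(A)\}.$$

Let $b(E)$ be the number of vertices of $E$ having a neighbor outside $E$. By [10], the pathwidth $\operatorname{pw}(G)$ is the least $w$ for which some ordering of $V$ has $b(E)\le w$ on every initial segment $E$. We write $\operatorname{tw}(G)$ for the treewidth.

**THEOREM 4.1.** *For every finite non-empty graph,*

$$\min_s\max_A|C_s^G(A)|=\operatorname{pw}(G)+1,\qquad \min_s\max_{A\text{ connected}}|C_s^G(A)|=\operatorname{tw}(G)+1.$$

*Each minimum is attained by selecting the first vertex in a fixed order.*

*Proof.* Select the first vertex in an ordering which realizes the pathwidth. Let $E$ be the set of vertices preceding $s(A)$. Every member of $C_s^G(A)$ other than $s(A)$ lies in $E$ and has a neighbor in $A\subseteq V\setminus E$. Thus $|C_s^G(A)|\le b(E)+1\le\operatorname{pw}(G)+1$.

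Conversely, suppose $|C_s^G(A)|\le k$ for all $A$. Then $|S|\le k$ for $S\in\Sigma$. Refine the moves of Theorem 3.2 so that $S$ changes by exactly one vertex at a time. To a position $(S,U)$ associate $E=S\cup U$, so that $b(E)\le|S|$. This set gains at most one vertex when $S$ grows, and none when $S$ shrinks.

Each position with $|S|=k$ is entered by growth and left by shrinkage. Discard these positions. There remains a sequence from $\varnothing$ to $V$ with $b\le k-1$, gaining at most one vertex at each step. The function $b(E)=|N(V\setminus E)|-|V\setminus E|$ is submodular. Lemma 2.4 now gives $\operatorname{pw}(G)\le k-1$.

For the second formula, root an optimal tree decomposition and order the vertices by the depth of the highest bag containing them. If $A$ is connected, the bags meeting $A$ form a subtree, whose top bag is the highest bag containing $s(A)$. A vertex of $N(A)$ preceding $s(A)$ occurs in this subtree, and also in a bag no deeper than its top. It therefore belongs to the top bag. So $|C_s^G(A)|\le\operatorname{tw}(G)+1$.

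Finally, suppose $|C_s^G(A)|\le\operatorname{tw}(G)$ for all connected $A$. Replace each $H_S$ by the subcomplex spanned by its connected sets, and define $\Sigma$ accordingly. Lemma 3.1 holds with the same proof, since sets between a connected $A$ and $N(A)$ are connected. By the theorem of Seymour and Thomas [18], one can choose a component $\beta(S)$ of $G-S$ for each $|S|\le\operatorname{tw}(G)$, so that $\beta(S)\subseteq\beta(R)$ whenever $R\subseteq S$. The chains $z_S=[\beta(S)]$ satisfy (1), and the coefficients of $z_\varnothing$ sum to $1$. The remainder of the proof of Theorem 3.2 gives a contradiction. ∎

*Remark.* The $n\times n$ grid, $n\ge2$, has treewidth and pathwidth $n$, and the lexicographic order realizes the latter. Thus lexicographic tie-breaking is optimal on this grid, with $n+1$ answers, even among rules designed only for connected solution sets.

### 4.2. *Non-Convex Optimization*

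Let $X\subseteq\mathbb R^m$, $m\ge2$, be a convex body, that is, a compact convex set with non-empty Euclidean interior. Every member of $\mathscr K(X)$ is the optimal set of a continuous objective on $X$. By *area* we mean $(m-1)$-dimensional Hausdorff measure. Let $P(E)$ be the De Giorgi perimeter of a Borel set $E\subseteq X$ within the Euclidean interior of $X$. The *min-max width* of $X$ is

$$W(X)=\inf\sup_{0\le t\le1}P(E_t),$$

where the infimum is over families $\{E_t\}$, continuous in measure, with $E_0=\varnothing$ and $E_1=X$. This is the one-parameter width of Almgren–Pitts type used in constructing minimal hypersurfaces; compare [6].

Call a set *polyhedral* if it is a union of some of the closed, full-dimensional cells into which finitely many hyperplanes cut $X$. We perform set operations on such sets cell by cell, in a common refinement. For a polyhedral set, $P(E)=\operatorname{area}(\partial E)$ is the total area of the faces between its cells and the other cells. Counting faces gives

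$$P(Y)+P(Y')=P(Y\cap Y')+P(Y\cup Y')+2I,\tag{4}$$

where $I$ is the area of the faces between $Y\setminus Y'$ and $Y'\setminus Y$. In particular, $P$ is submodular.

We use two standard facts [1, Chap. 3]. First, $P(E)\le\operatorname{area}(\partial E)$ for every Borel set. Second, a set of finite perimeter is a limit in measure of polyhedral sets whose perimeters converge to its own. (Approximate its indicator, in $L^1$ and in the value of the total variation, by piecewise affine functions, and use the coarea formula.)

Call a real number $w$ *admissible* if, for every $\eta>0$, there are Borel sets $\varnothing=E_0,\dots,E_n=X$ with $P(E_i)\le w$ and $\operatorname{vol}(E_i\setminus E_{i-1})\le\eta$. The next proof combines cutting along a nearly minimizing set, as in [6], with grid slicing, as in [8].

**LEMMA 4.2.** *If $w$ is admissible and $\tau>0$, there is a bounded lower semicontinuous function on $X$ all of whose fronts have area at most $w+7\tau$.*

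*Proof.* Choose $\rho,\eta>0$ with $m\rho^{m-1}+m\eta/\rho\le\tau$. Polyhedral approximation and Lemma 2.4 give an increasing sequence of polyhedral sets from $\varnothing$ to $X$, with perimeters at most $w+\tau$ and increments of volume at most $\eta$. We refine each step $E\subseteq E'$ separately.

Choose a polyhedral set $F$ between $E$ and $E'$ whose perimeter is within $\tau$ of the infimum for such sets. By Fubini's theorem, some translate of the cubical grid of side $\rho$ has hyperplanes meeting $E'\setminus E$ in total area at most $m\eta/\rho$.

Divide each grid cube meeting $X$ into $q^m$ equal small cubes. List the small cubes one grid cube after another, and lexicographically within each grid cube. Let $T$ be the union of an initial part of this list. At most one grid cube is partly filled. Within it, almost every line parallel to a coordinate axis crosses the boundary of $T$ at most once. Hence the Euclidean boundary of $T$ meets $E'\setminus E$ in area at most $m\eta/\rho+m\rho^{m-1}\le\tau$.

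Let $(M,M')$ be either $(E,F)$ or $(F,E')$, and put

$$Y=M\cup(M'\cap T),\qquad Y'=M\cup(M'\setminus T).$$

By (4),

$$P(Y)+P(Y')\le P(M)+P(M')+2\tau\le P(F)+w+3\tau.$$

Since $P(Y')\ge P(F)-\tau$, we obtain $P(Y)\le w+4\tau$. As $T$ grows, these sets $Y$ lead from $E$ to $F$ and then from $F$ to $E'$.

Each increment now lies in one small cube, and consists of a number of convex bodies which is bounded independently of $q$. Each body has surface area at most $2m(\rho/q)^{m-1}$. Take $q$ so large that their total surface area in any increment is at most $\tau$, and add them one at a time.

We have obtained convex bodies $Q_1,\dots,Q_J$ with disjoint Euclidean interiors, which cover $X$ and each have surface area at most $\tau$. The unions $X_j=Q_1\cup\dots\cup Q_j$ satisfy $\operatorname{area}(\partial X_j)\le w+5\tau$. Put $X_0=\varnothing$. Choose a non-constant affine function $\ell:X\to(0,1)$, and define

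$$f(x)=\min\{j:x\in Q_j\}+\ell(x).$$

This function is bounded and lower semicontinuous. A non-empty front $\Gamma_t$ has $j\le t<j+1$ for some $1\le j\le J$, and lies in

$$X_j\setminus\operatorname{int}X_{j-1}\subseteq\partial X_{j-1}\cup Q_j.$$

On the Euclidean interior of $Q_j$ we have $f=f^*=j+\ell$. Thus $\Gamma_t$ is covered by $\partial X_{j-1}$, the surface of $Q_j$, and one hyperplane section of $Q_j$. Their total area is at most $w+7\tau$. ∎

**THEOREM 4.3.** *Let $X$ be a convex body in $\mathbb R^m$, $m\ge2$. Then*

$$\inf_s\ \sup_{K\in\mathscr K(X)}\operatorname{area}(C_s(K))=W(X).$$

*The infimum is unchanged if $s$ is restricted to $f$-selections with $f$ bounded and lower semicontinuous. Moreover, every convergent adaptive rule satisfies $\sup_K\operatorname{area}(L_r(K))\ge W(X)$.*

*Proof.* Every $w>W(X)$ is admissible, by uniform continuity. Lemmas 4.2 and 2.2 therefore give the upper bound, using $f$-selections.

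Next, every admissible $w$ is at least $W(X)$. Indeed, take $f$ from Lemma 4.2. Its level sets lie in its fronts and so have volume zero. Hence $\{f\le t\}$ passes continuously in measure from $\varnothing$ to $X$. Since $\partial\{f\le t\}\subseteq\Gamma_t$, we have $W(X)\le w+7\tau$, and $\tau$ is arbitrary.

Finally, let $\Phi$ be a shortlist with $w=\sup_K\operatorname{area}(\Phi(K))<\infty$. Each $\Phi(K)$ has volume zero, and so has an open neighborhood of volume at most $\eta/2$, for any given $\eta>0$. Theorem 3.3 shows that $w$ is admissible. Thus $w\ge W(X)$. Lemmas 2.1 and 2.3 give both lower bounds. ∎

**COROLLARY 4.4.** *For every selection on $[0,1]^m$, $m\ge2$, there is a convergent algorithm along which the set of cluster points has area at least $1$. For the lexicographic minimum, this area never exceeds $1$.*

*Proof.* By Hadwiger's inequality [9], a subset of the cube of volume $v$ has $P\ge4v(1-v)$. A bisecting set of finite area has volume zero, so each of its two sides has volume $1/2$. Its area is therefore at least $1$. Apply Corollary 3.4 and Lemma 2.1. The lexicographic minimum is an $f$-selection for $f(x)=x_1$, so Lemma 2.2 gives the second assertion. ∎

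### 4.3. *Systems of Inequalities*

For convex solution sets in Euclidean space, every reference point works [17, Theorem 4.1]. Without convexity, one might run a countable list of reference points, or of other rules, in the hope that one of them converges. This cannot be guaranteed.

**THEOREM 4.5.** *Let $s_1,s_2,\dots$ be selections on a convex body $X\subseteq\mathbb R^m$, $m\ge2$. There is a single convergent algorithm along which the cluster points of each $s_i$ form a set of positive area.*

*Proof.* For a compact set $C$, let $\gamma(C)$ be the infimum of $\sum\rho_j^{m-1}$ over finite covers of $C$ by open Euclidean balls with radii $\rho_j$. This function is finitely subadditive and vanishes on compact sets of area zero.

There is $c>0$ such that $\gamma(C)\ge c$ whenever $C$ bisects normalized volume. To see this, let $U$ be one side of $C$, and let $B$ be the union of a cover with $a=\sum\rho_j^{m-1}\le1$. Write $\omega$ for the volume of the unit ball. The volume of $U\setminus B$ lies between $\frac12\operatorname{vol}X-\omega a$ and $\frac12\operatorname{vol}X$. Its boundary lies in the spheres of the cover, so its perimeter is at most $m\omega a$. For small $a$ this contradicts the relative isoperimetric inequality [1, Chap. 3],

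$$P(E)\ge c_X\min\{\operatorname{vol}E,\operatorname{vol}(X\setminus E)\}^{(m-1)/m},\qquad c_X>0.$$

By upper semicontinuity, the sets

$$\mathscr U_i=\{K:\gamma(C_{s_i}(K))<c2^{-i}\}$$

are open. Suppose they cover $\mathscr K(X)$. Take a finite subcover and shrink it to a closed cover $\mathscr F_i\subseteq\mathscr U_i$. Then

$$\Phi(K)=\bigcup_{i:\,K\in\mathscr F_i}C_{s_i}(K)$$

has closed graph and is a shortlist. It satisfies $\gamma(\Phi(K))<c$ for every $K$, contrary to Corollary 3.4.

Hence some $K$ lies in no $\mathscr U_i$, and every $C_{s_i}(K)$ has positive area. For each $i$, take an algorithm realizing $C_{s_i}(K)$ as in Lemma 2.1, with all terms within $1/i$ of $K$. Merge these algorithms into one sequence. ∎

Call a *solver* any mapping which assigns a solution in $X$ to each feasible inequality $g(x)\le0$ with $g$ smooth. It may use all of $g$, and not only the solution set.

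**COROLLARY 4.6.** *Given countably many solvers on a convex body of dimension at least two, there are smooth functions $g_n\to g$, uniformly with all derivatives, whose non-empty solution sets converge to that of $g$, while the outputs of every solver diverge.*

*Proof.* Enumerate the open balls $B_j$ with rational centers and radii. Let $\psi_j\ge0$ be smooth and positive exactly on $B_j$. For constants $c_j>0$ decreasing sufficiently fast, the function

$$g_K=\sum_jc_j\operatorname{dist}(K,B_j)\,\psi_j$$

is smooth and depends continuously on $K\in\mathscr K(X)$, together with all its derivatives. Moreover, $\{g_K\le0\}=K$. Applying a solver to $g_K$ thus defines a selection. Now use Theorem 4.5. ∎

### 4.4. *Infinite Horizon Optimization*

When each decision is drawn from a fixed finite set, Hausdorff convergence of sets of strategies implies convergence of their lexicographic minima [17, Theorem 4.8]. Suppose instead that each decision is a number in $[0,1]$. The strategy space $X=[0,1]^{\mathbb N}$, with any metric giving the product topology, is a Peano continuum. Let $\pi_m$ denote projection onto the first $m$ decisions.

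**THEOREM 4.7.** *For every selection on $[0,1]^{\mathbb N}$, there is a convergent algorithm whose set $C$ of selected cluster points satisfies*

$$\mathscr H^{m-1}(\pi_mC)\ge1\qquad\text{for all }m\ge2,$$

*where $\mathscr H^{m-1}$ is Euclidean Hausdorff measure. For the lexicographic minimum, $\mathscr H^{m-1}(\pi_mC)\le1$ for every convergent algorithm and every $m\ge2$.*

*Proof.* By Corollary 3.4 and Lemma 2.1, we may arrange that $C$ bisects the product of Lebesgue measures, with sides $U$ and $U'$. A fiber of $\pi_m$ which misses $C$ is connected, and so lies in one side. Since $\pi_m$ is open, the sets

$$\pi_mU\setminus\pi_mC,\qquad \pi_mU'\setminus\pi_mC$$

are disjoint and open, and they cover $[0,1]^m\setminus\pi_mC$. Their preimages lie in $U$ and $U'$, respectively. Thus $\pi_mC$ bisects the volume of the cube, and has area at least $1$ as in Corollary 4.4.

For the lexicographic minimum, all cluster points have the same first coordinate by Lemma 2.2. ∎

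*Remark.* With real decisions, the lexicographic rule always makes the first decision converge. Over arbitrary convergent algorithms, no selection can guarantee convergence of the first two. In the sense of Theorem 4.7, the lexicographic rule is nevertheless optimal at every horizon simultaneously.

## REFERENCES

1. L. AMBROSIO, N. FUSCO, AND D. PALLARA, "Functions of Bounded Variation and Free Discontinuity Problems," Oxford Univ. Press, Oxford, 2000.
2. D. BIENSTOCK, N. ROBERTSON, P. SEYMOUR, AND R. THOMAS, Quickly excluding a forest, *J. Combin. Theory Ser. B* **52** (1991), 274–283.
3. D. BIENSTOCK AND P. SEYMOUR, Monotonicity in graph searching, *J. Algorithms* **12** (1991), 239–245.
4. L. BLUM AND M. BLUM, Toward a mathematical theory of inductive inference, *Inform. and Control* **28** (1975), 125–155.
5. YU. D. BURAGO AND V. A. ZALGALLER, "Geometric Inequalities," Springer, Berlin, 1988.
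6. G. R. CHAMBERS AND Y. LIOKUMOVICH, Existence of minimal hypersurfaces in complete manifolds of finite volume, *Invent. Math.* **219** (2020), 179–217.
7. V. GUTEV, On the variety of hyperspace selections, arXiv:2606.01431, 2026.
8. L. GUTH, The width-volume inequality, *Geom. Funct. Anal.* **17** (2007), 1139–1179.
9. H. HADWIGER, Gitterperiodische Punktmengen und Isoperimetrie, *Monatsh. Math.* **76** (1972), 410–418.
10. N. G. KINNERSLEY, The vertex separation number of a graph equals its path-width, *Inform. Process. Lett.* **42** (1992), 345–350.
11. K. KURATOWSKI, S. B. NADLER, JR., AND G. S. YOUNG, Continuous selections on locally compact separable metric spaces, *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.* **18** (1970), 5–11.
12. E. MICHAEL, Topologies on spaces of subsets, *Trans. Amer. Math. Soc.* **71** (1951), 152–182.
13. E. MICHAEL, A theorem on semi-continuous set-valued functions, *Duke Math. J.* **26** (1959), 647–651.
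14. J. VAN MILL AND E. WATTEL, Selections and orderability, *Proc. Amer. Math. Soc.* **83** (1981), 601–605.
15. J. R. MUNKRES, "Elements of Algebraic Topology," Addison–Wesley, Menlo Park, CA, 1984.
16. S. B. NADLER, JR., "Continuum Theory: An Introduction," Dekker, New York, 1992.
17. I. E. SCHOCHETMAN AND R. L. SMITH, Convergence of selections with applications in optimization, *J. Math. Anal. Appl.* **155** (1991), 278–292.
18. P. D. SEYMOUR AND R. THOMAS, Graph searching and a min-max theorem for tree-width, *J. Combin. Theory Ser. B* **58** (1993), 22–33.
19. G. SHAFER, "A Mathematical Theory of Evidence," Princeton Univ. Press, Princeton, NJ, 1976.
20. J. VANDER WOUDE, P. DIXON, A. PAVAN, J. RADCLIFFE, AND N. V. VINODCHANDRAN, Neighborhood variants of the KKM lemma, Lebesgue covering theorem, and Sperner's lemma on the cube, arXiv:2306.12593, 2023.
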